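# FINE-TUNING BENCHMARKS DON'T SEE FAR: THE EXACT TRANSFER HORIZON OF UNLEARNING UNDER LANGEVIN TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlearning methods are usually validated on data added at the end of training, and then relied on for data that entered much earlier. We determine how far this inference is valid when training follows continuous-time Langevin dynamics on smooth losses. The model and the data enter the answer through one number $\Lambda$, which bounds a sum of two max-divergences. Suppose that an unlearning algorithm, which is not told the injection stage $\tau$, has error at most $e^{-\rho\Lambda}$ at every stage $\tau\ge\tau_0$. We prove that, whatever the architecture, its error stays exponentially small in $\Lambda$ until the odds $(1-\tau)/\tau$ have grown by an explicit factor $H(\rho)$. This factor is about $1+\frac4\pi\sqrt\rho$ for small $\rho$ and equals $(8\rho+4)/\pi$ for $\rho\ge(\pi-2)/4$. For all large $\Lambda$, we then construct a three-parameter problem on which fine-tuning on the retain set passes the same benchmark, yet fails almost completely once the exposure $1-\tau$ has grown by slightly more than $H(\rho)$. The two bounds meet in the fine-tuning limit $\tau_0\to1$. Matching the fit does not help: in the example, all but the shortest exposures give nearly the same joint distribution of forget and retain losses.

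## 1 INTRODUCTION

A deletion request can concern any part of a model's training history. Benchmarks such as TOFU (Maini et al., 2024) and MUSE (Shi et al., 2024) test only the last part, because they create the forget set by fine-tuning.

Ebrahimpour Boroojeny et al. (2026) ask whether success on such a benchmark carries over to data injected during pretraining, when the models fit that data equally well. Their language-model experiments indicate that it often does not. They also prove that earlier injection never leaves a two-layer linear network closer to the retrained model, provided the two tasks share singular vectors. Their theory does not relate an algorithm's performance at one stage to its performance at another. This leads to our question: *if an unlearning algorithm is known to work at all late stages, how much earlier is it guaranteed to work?*

We answer this for Langevin training, the continuous-time form of noisy gradient descent. The expected score of an unlearned model turns out to be an analytic function of the injection stage, with growth controlled by an information budget $\Lambda$ (Proposition 3.3). From this we derive a transfer guarantee for every algorithm that is not told the stage (Theorem 3.4). The guarantee needs no convexity or convergence assumption.

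Our main construction shows that the horizon of this guarantee cannot be extended by any constant factor (Theorem 3.5). The example uses an ordinary unlearning method and keeps the fit matched across stages. The same construction shows that, in the worst case, a benchmark must sample stages at log-odds spacing of order $\Lambda^{-1/2}$, and that stages can be ranked by difficulty in any order (Corollaries 4.1 and 4.2).

## 2 Related Work

The closest work is Ebrahimpour Boroojeny et al. (2026), whose stage-controlled protocol we adopt. In their linear model they also order the prediction errors by stage and bound the size of the required weight edit from below. Yu et al. (2025) study path dependence in post-training and find that recent data can be the harder data to remove. Feng et al. (2026) show that early exposure makes capabilities more robust to fine-tuning. Chourasia & Shah (2023) and Chien et al. (2024) certify particular noisy-gradient unlearning methods. We know of no earlier theorem that transfers the measured performance of an arbitrary method between stages.

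Our tools come from analysis. The analyticity of symmetric Markov semigroups on $L^p$ is due to Stein (1970), and we use the sharp sector of Liskevich & Perelmuter (1995). Coulhon & Sikora (2008) apply Phragmén–Lindelöf arguments to semigroups to obtain heat-kernel bounds. Extrapolation of bounded analytic functions is governed by the two-constants theorem (see Trefethen, 2020), and Brown & Grabovsky (2024) find the exact exponent for completely monotone functions. Remark 3.6 compares that exponent with ours. The square-root rate in Corollary 4.1(a) is analogous to thermodynamic uncertainty relations (Koyuk & Seifert, 2020). Our example borrows three classical devices: minimum-phase filters, skew Brownian motion, and entropic drift in a narrow channel (Zwanzig, 1992).

## 3 Methods

Section 3.1 defines the setting. Section 3.2 gives the guarantee for general models, and Section 3.3 gives the example that matches it.

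### 3.1 Problem Formulation

Let $L_r,L_f:\mathbb R^d\to\mathbb R$ be smooth retain and forget losses, including any weight decay. Fix an inverse temperature $\beta>0$ and a mixture weight $\gamma\in(0,1]$. We assume that
$$\pi_r\propto e^{-\beta L_r},\qquad \pi_m\propto e^{-\beta((1-\gamma)L_r+\gamma L_f)}$$
are probability densities. The *$\pi$-diffusion* is
$$d\theta=\nabla\log\pi(\theta)\,dt+\sqrt2\,dW.$$

Stage-$\tau$ training starts from a law $\mu$. It runs the $\pi_r$-diffusion for time $\tau T$ and then the $\pi_m$-diffusion for time $(1-\tau)T$. We call the result $\theta_\tau^*$, so the retrained model is $\theta^*_r=\theta^*_1$. We measure stages by their log-odds
$$w(\tau)=\log\frac{1-\tau}{\tau}.$$

An unlearning algorithm $\mathcal U$ is any randomized map from weights to weights. It may use both datasets and unlimited computation, but it is the same map for every $\tau$. *Retain fine-tuning* with budget $u$ runs the $\pi_r$-diffusion for time $u$.

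**Definition 3.1 (Unlearning Error).** *For a family $\mathcal G$ of measurable tests $g:\mathbb R^d\to[0,1]$, let*
$$\operatorname{err}(\tau)=\sup_{g\in\mathcal G}\big|\mathbb E\,g(\mathcal U(\theta^*_\tau))-\mathbb E\,g(\theta^*_r)\big|.$$

A test can be an accuracy or a membership-inference attack. Our upper bounds hold for every $\mathcal G$. In our examples $\mathcal G$ contains all tests, so the error is the total variation (TV) distance.

**Definition 3.2 (Information Budget).** *A problem has budget $\Lambda>0$ if*
$$\log\Big\|\frac{d\mu}{d\pi_r}\Big\|_\infty+\log\Big\|\frac{d\pi_r}{d\pi_m}\Big\|_\infty\le\Lambda .$$

If the data losses lie in $[0,L_{\max}]$ and $\mu$ is the Gaussian defined by the weight decay, then $\Lambda=(1+\gamma)\beta L_{\max}$ suffices. If $\mu=\pi_r$, only the forget set contributes, and $\Lambda=\beta\gamma\,(\sup-\inf)(L_f-L_r)$ suffices.

### 3.2 General Transfer Guarantee

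Write $h(\vartheta)=\sin^2(\vartheta/2)$.

**Proposition 3.3.** *In a problem with budget $\Lambda$, let $G$ be measurable with $|G|\le1$. Then $\psi(w(\tau))=\mathbb E\,G(\theta^*_\tau)$ extends holomorphically to the strip $|\operatorname{Im}w|<\pi/2$, where*
$$|\psi(w)|\le e^{\Lambda h(\operatorname{Im}w)}.$$

The horizon is determined by the Legendre transform of $h$,
$$J(y)=\max_{|\vartheta|\le\pi/2}\{y\vartheta-h(\vartheta)\}.$$
This function is even, and the maximizer is $J'(y)=\arcsin\min\{2y,1\}$ for $y\ge0$. Given $\rho>0$, let $b>0$ solve $J(b)=\rho$, and define
$$\log H(\rho)=\frac2\pi\int_0^b\frac{J'(y)}y\,dy,\qquad \Phi(z)=\frac2\pi\int_0^\infty\frac{z\min\{J(y),\rho\}}{z^2+y^2}\,dy .$$
The substitution $2y=\sin\vartheta$ and the identity $\int_0^{\pi/2}\vartheta\cot\vartheta\,d\vartheta=\frac\pi2\log2$ give
$$H(\rho)=\begin{cases}\exp\Big(\dfrac2\pi\displaystyle\int_0^{\vartheta_0}\vartheta\cot\vartheta\,d\vartheta\Big),&\rho\le\dfrac{\pi-2}4,\\[3mm] \dfrac{8\rho+4}{\pi},&\rho\ge\dfrac{\pi-2}4,\end{cases}\tag{1}$$
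where $\vartheta_0\in(0,\pi/2]$ solves $\vartheta_0\sin\vartheta_0+\cos\vartheta_0=1+2\rho$. In particular, $H(\rho)=1+\frac4\pi\sqrt\rho+O(\rho)$ as $\rho\to0$.

**Theorem 3.4 (Transfer).** *Consider any problem with budget $\Lambda$, any algorithm $\mathcal U$, any test family and any $\tau_0\in(0,1)$. Suppose that $\operatorname{err}(\tau)\le e^{-\rho\Lambda}$ for all $\tau\in[\tau_0,1)$. Then every stage with $x=w(\tau)-w(\tau_0)\in(0,\log H(\rho))$ satisfies*
$$\operatorname{err}(\tau)\le e^{-\Lambda I_\rho(x)},\qquad I_\rho(x):=\sup_{z>0}\{\Phi(z)-xz\}>0 .$$

### 3.3 A Three-Parameter Model

Just beyond the horizon, the error can be almost as large as possible.

**Theorem 3.5 (Optimality).** *Fix $\rho,\beta>0$, $\gamma\in(0,1]$ and $\eta,\tau_0\in(0,1)$. For every sufficiently large $\Lambda$, there are smooth nonnegative losses on $\mathbb R^3$, a training time $T$ and an unlearning time $u$ such that the problem with $\mu=\pi_r$ has budget $\Lambda$, and retain fine-tuning for time $u$ satisfies:*

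1. *$\operatorname{err}(\tau)\le e^{-\rho\Lambda}$ for all $\tau\ge\tau_0$.*
2. *$\operatorname{err}(\tau)\ge1-\eta$ whenever $1-\tau\ge(1+\eta)H(\rho)(1-\tau_0)$.*
3. *For any two stages with $1-\tau\ge\eta(1-\tau_0)$, the laws of $\big(L_r(\theta_\tau^*),L_f(\theta^*_\tau)\big)$ are within $\eta$ in TV.*

For fixed $\rho$ and $\tau_0\to1$, the odds ratio at the threshold in item 2 tends to $(1+\eta)H(\rho)$. Hence, for each $\rho$, Theorem 3.4 becomes false if $H(\rho)$ is replaced by a larger number, whatever positive rate is used.

Appendix A contains all proofs.

**Intuition.** The example has four ingredients.

(i) *A clock.* The forget data releases the weights into a channel, along which they drift. A budget $\Lambda$ buys an arrival time with relative precision of order $\Lambda^{-1/2}$.

(ii) *A barrier.* At the end of the channel the weights cross a ridge of the retain loss. Retain fine-tuning repairs everything except this crossing.

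(iii) *Cancellation.* Early arrivals would expose the defect to the benchmark. We add rarely used channels that cross the ridge in both directions, with probabilities chosen so that early crossings cancel. This step produces the exact constant.

(iv) *A level valley.* The drift comes from the changing width of a valley whose floor is level, so it does not show in the losses.

**Remark 3.6.** Suppose that one uses only the uniform bound $|\psi|\le e^{\Lambda/2}$. The two-constants exponent $\frac2\pi\arcsin(1/H)$, which is also the exponent of Brown & Grabovsky (2024), then gives the horizon $1/\sin\frac{\pi}{4\rho+2}$. This is asymptotically half of $H(\rho)$ for large $\rho$, and only $1+O(\rho^2)$ for small $\rho$.

**Key Observation:** *The reach of a fine-tuning benchmark grows only logarithmically with its accuracy, even when the fit is matched.*

## 4 Results for Benchmark Design

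### 4.1 Size of the Horizon

At tolerance $10^{-3}$, equation (1) gives $H\approx3.03$, $1.40$ and $1.03$ for $\Lambda=10$, $10^2$ and $10^4$. Now consider a benchmark that covers the last $0.1\%$ of training, and a request that concerns stage $\tau=0.2$. The exposure ratio is $800$, while $H(300)\approx765$. For large $\Lambda$, even a benchmark error of $e^{-300\Lambda}$ is therefore compatible with almost total failure on that request.

### 4.2 Choosing the Stages to Test

A benchmark has to test earlier stages directly. The next result gives the spacing that it needs.

**Corollary 4.1.** *(a) In every problem with budget $\Lambda\ge1$, the error of every algorithm is $\sqrt{e\Lambda/2}$-Lipschitz as a function of $w(\tau)$.*

*(b) There is an absolute constant $C$ with the following property. For all large $\Lambda$ and every $\tau_*\in[\frac12,1)$, there is a problem with budget $\Lambda$ on which retain fine-tuning, run for a suitable time, has $\operatorname{err}(\tau_*)\ge\frac13$, while $\operatorname{err}(\tau)\le\frac1{100}$ whenever $|w(\tau)-w(\tau_*)|\ge C/\sqrt\Lambda$.*

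Testing the earliest stage alone would suffice if earlier injection were always harder to undo, as Ebrahimpour Boroojeny et al. (2026) hypothesize. For Langevin training and TV error, this fails without further assumptions.

**Corollary 4.2.** *Take finitely many distinct stages in $[0,1)$, any ranking of them, and $\eta>0$. There is a problem on $\mathbb R^3$ with finite budget on which the errors of retain fine-tuning, run for a suitable time, follow that ranking. The joint laws of the two losses at these stages are within $\eta$ in TV.*

## 5 Conclusion

Under Langevin training, an unlearning guarantee on late stages extends to earlier ones by the factor $H(\rho)$ in the odds. In the fine-tuning limit it extends no further, even for a standard method and at matched fit.

The results have limitations. The guarantee uses reversibility and continuous time, so it does not cover Adam, momentum or noiseless training. It also assumes that the benchmark bound holds on a whole interval of late stages. For language models $\Lambda$ is presumably very large, so the negative result is the more relevant one there. Our landscapes are engineered, and their optimality is asymptotic in $\Lambda$. Finding properties of real networks that lengthen the horizon remains open.

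## A PROOFS

We first prove the general guarantee and then build the example. Throughout, $X=\log H(\rho)$. We use four standard facts.

**(F1)** A symmetric Markov semigroup satisfies $\|P_z\|_{L^p\to L^p}\le1$ for $1<p<\infty$ and $|\arg z|<\arccos|1-2/p|$ (Liskevich & Perelmuter, 1995).

**(F2)** Let $\pi$ be a smooth positive probability density on a connected open set $O$. Suppose that there are compactly supported Lipschitz functions $0\le f_n\le1$ on $O$ with $f_n\to1$ and $\int|\nabla f_n|^2\pi\to0$. This always holds for $O=\mathbb R^d$. Then the $\pi$-diffusion never leaves $O$ (Fukushima et al., 2011, §1.6). Its semigroup is symmetric on $L^2(\pi)$, and by Doob's theorem it converges to $\pi$ in TV from every point.

**(F3)** Suppose that smooth drifts converge locally uniformly on $O$ to a smooth drift whose diffusion never leaves $O$. Then the path laws on $[0,T]$, started at any point of $O$, converge in TV. This is Girsanov's theorem applied up to the exit from a large compact set.

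**(F4)** If closed nonnegative quadratic forms increase to a limit, their semigroups converge strongly on the closure of the limit's domain, uniformly on bounded time intervals (Simon, 1978).

### A.1 PROOF OF PROPOSITION 3.3

Let $P^r,P^m$ be the two semigroups, $f=d\mu/d\pi_r$ and $q=d\pi_r/d\pi_m$. By symmetry,
$$\psi(w)=\int G\;P^m_{(1-\tau)T}\big[q\,P^r_{\tau T}f\big]\,d\pi_m,\qquad \tau=\frac1{1+e^w}.$$
Let $0<\vartheta=|\operatorname{Im}w|<\pi/2$. The argument of $1+e^w$ lies strictly between $0$ and $\operatorname{Im}w$. Hence $|\arg\tau|<\vartheta$ and $|\arg(1-\tau)|<\vartheta$. Both semigroups are holomorphic on $L^2$ in the right half-plane, so $\psi$ is holomorphic in the strip.

Take $p=2/(1+\cos\vartheta)$. Then (F1) applies to both factors, and $1-1/p=h(\vartheta)$. For every function $k$,
$$\|qk\|_{L^p(\pi_m)}\le\|q\|_\infty^{1-1/p}\|k\|_{L^p(\pi_r)},\qquad \|f\|_{L^p(\pi_r)}\le\|f\|_\infty^{1-1/p}.$$
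Therefore $|\psi(w)|\le(\|q\|_\infty\|f\|_\infty)^{h(\vartheta)}\le e^{\Lambda h(\vartheta)}$. For real $w$ the bound is immediate. □

### A.2 PROOF OF THEOREM 3.4

Fix a test $g$ and apply Proposition 3.3 to $G(\theta)=\mathbb E\,g(\mathcal U(\theta))-\mathbb E\,g(\theta_r^*)$. With $w_0=w(\tau_0)$, the hypothesis gives $|\psi|\le e^{-\rho\Lambda}$ on $(-\infty,w_0]$.

**Properties of $\Phi$.** On $\operatorname{Re}z>0$, the function $\Phi$ is holomorphic, and $\operatorname{Re}\Phi$ is the Poisson integral of $\min\{J,\rho\}$. Integration by parts gives $\Phi(z)=\frac2\pi\int_0^bJ'(y)\arctan(z/y)\,dy$. Thus
$$\Phi'(z)=\frac2\pi\int_0^b\frac{yJ'(y)}{z^2+y^2}\,dy=-\frac i\pi\int_{-b}^b\frac{J'(y)}{z-iy}\,dy.\tag{2}$$
So $-\operatorname{Im}\Phi'$ is the Poisson integral of $J'\mathbf 1_{[-b,b]}$, and $|\operatorname{Im}\Phi'|<\pi/2$.

Equation (2) also gives $|\Phi'(z)|\le\operatorname{arsinh}(b/\operatorname{Re}z)$ everywhere, and $|z\Phi'(z)|\le2b$ for $|z|\ge2b$. Consequently $\operatorname{Re}(z\Phi')$ is bounded, and $\operatorname{Re}z\cdot\operatorname{Re}\Phi'(z)\to0$ as $\operatorname{Re}z\to0$.

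**Maximum principle.** It follows that
$$\Xi(z)=\psi\big(w_0+\Phi'(z)\big)\,e^{\Lambda(\Phi(z)-z\Phi'(z))}$$
is holomorphic and bounded on the right half-plane. Let $z\to iy$.

- If $|y|<b$, then $\operatorname{Im}\Phi'\to-J'(y)$ and $\operatorname{Re}(\Phi-z\Phi')\to J(y)-yJ'(y)=-h(J'(y))$. Proposition 3.3 gives $\limsup|\Xi|\le1$.
- If $|y|>b$, then $\Phi'$ tends to a negative real number by (2), and $\operatorname{Re}(\Phi-z\Phi')\to\rho$. The hypothesis gives $\limsup|\Xi|\le1$.

For bounded functions, the maximum principle allows finitely many exceptional boundary points, here $\pm ib$ and $\infty$. Hence $|\Xi|\le1$.

On $(0,\infty)$, $\Phi'$ decreases strictly from $X$ to $0$, and $\Phi(0+)=0$. Choose $z>0$ with $\Phi'(z)=x$. By strict concavity, $\Phi(z)-xz=I_\rho(x)>0$. So $|\psi(w_0+x)|\le e^{-\Lambda I_\rho(x)}$, and we take the supremum over $g$. □

### A.3 PROOFS FOR SECTION 3.3

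Let $S$ be the first time at which $vs+\sqrt2W_s$ reaches $\ell$, where $v,\ell>0$. Put $N=v\ell$. By the inverse Gaussian formula, $\log(Sv/\ell)$ has density
$$k_N(w)=\sqrt{N/4\pi}\,\exp\big(-w/2-N\sinh^2(w/2)\big).$$
Our starting point will be slightly spread out, so we also define
$$k(w)=\mathbb E_\lambda\,k_{\lambda N}(w-\log\lambda),\qquad F(w)=\int_{-\infty}^wk,$$
where $\lambda$ is uniform on $[1-N^{-2},1]$. Under both $k_N$ and $k$, dominated convergence shows that $\sqrt N\,w$ tends to a centered Gaussian of variance $2$, with all moments. We write $\hat f(\xi)=\int f(w)e^{-i\xi w}dw$.

The first lemma allows us to divide by $\hat k$ at the exact exponential cost $J$.

**Lemma A.1.** *Fix $\rho>0$ and $\alpha\in(0,1)$. There is $C$ such that, for large $N$ and $\xi=Ny=\sqrt N\omega$ with $|y|\le b$,*
$$|\hat k(\xi)|\ge\frac{e^{-NJ(y)}}{C(1+\omega^2)},\qquad \sqrt N\,|\hat k'(\xi)|\le C(1+|\omega|)\,e^{-(1-\alpha/2)NJ(y)} .$$

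*Proof.* By symmetry and continuity, assume $\xi>0$. For $x>0$ let
$$m(x)=e^{-x}\hat k_{2x}(\xi)=\sqrt{2x/\pi}\,K_{1/2+i\xi}(x),$$
where $K_\nu$ is the modified Bessel function. The identities $K_\nu'=-K_{\nu-1}-\frac\nu xK_\nu$ and $K_{-\nu}=K_\nu$ give
$$m'=-\bar m-i(\xi/x)m.\tag{3}$$
Also $e^xm(x)\to1$ as $x\to\infty$. Since (3) is linear over $\mathbb R$, $m$ never vanishes. Write $m=|m|e^{i\varphi}$ with $\varphi(\infty)=0$. Then
$$(\log|m|)'=-\cos2\varphi,\qquad\varphi'=\sin2\varphi-\xi/x .$$

**The range $x\ge\xi$.** We claim that $0\le2\varphi(x)\le\arcsin(\xi/x)$. To the right of $x$, the derivative $\varphi'$ is positive at the level $\frac12\arcsin(\xi/x)$ and negative at every level in $(-\pi/2,0)$. A violation of either inequality would therefore prevent $\varphi\to0$. It follows that
$$\log|\hat k_{2x}(\xi)|=-\int_x^\infty(1-\cos2\varphi)\,dt\ge-\int_x^\infty\Big(1-\sqrt{1-\xi^2/t^2}\Big)dt=-2xJ\Big(\frac\xi{2x}\Big).$$
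The last two expressions agree because they have the same derivative in $x$ and vanish at infinity. In particular, $|m(\xi)|\ge e^{-\pi\xi/2}$.

**The range $1\le x<\xi$.** Let $E=(\xi/x)|m|^2-\operatorname{Im}(m^2)$. By (3), $E'=-\xi|m|^2/x^2$, and $E(\infty)=0$. Since $|(\log|m|)'|\le1$,
$$(1+\xi)|m(x)|^2\ge E(x)\ge\int_\xi^{\xi+1}\frac{\xi|m(t)|^2}{t^2}\,dt\ge\frac{e^{-2-\pi\xi}}{1+\xi}.$$
In this range $2xJ(\xi/2x)=\pi\xi/2-x$, and for $x=N/2$ we have $\xi\le2\omega^2$. In both ranges, therefore,
$$|\hat k_N(\xi)|\ge \frac{e^{-NJ(y)}}{e(1+2\omega^2)}.$$

By (3), $|\partial_x\log\hat k_{2x}(\xi)|\le2+\xi/x$. Hence $\hat k(\xi)=\mathbb E\,\lambda^{-i\xi}\hat k_{\lambda N}(\xi)=(1+O(1/N))\,\hat k_N(\xi)$ uniformly for $\xi\le bN$. This proves the first bound.

**The derivative.** For $0\le\vartheta<\pi/2$ and $n>0$,
$$|k_n(w-i\vartheta)|=e^{nh(\vartheta)}\,k_{n\cos\vartheta}(w)/\sqrt{\cos\vartheta}.$$
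In $\hat k'(\xi)=-i\int wk(w)e^{-i\xi w}dw$, shift the contour by $-i\vartheta$ with $\vartheta=(1-\alpha/2)J'(y)$. Since $\cos\vartheta$ is bounded below, this gives
$$|\hat k'(\xi)|\le C(\vartheta+N^{-1/2})\,e^{-N(y\vartheta-h(\vartheta))}.$$
Finally, $\vartheta\le\pi y$, and concavity in $\vartheta$ gives $y\vartheta-h(\vartheta)\ge(1-\alpha/2)J(y)$. □

Next we combine clocks so that their early arrivals cancel.

**Lemma A.2.** *Fix $\rho>0$ and $\alpha\in(0,1)$, and put $X'=(1+2\alpha)X$. There is $\rho'>\rho$ such that, for large $N$, some finite sum*
$$R(w)=\sum_jc_jF(w-w_j),\qquad\sum_j|c_j|=1,\tag{4}$$
*with real coefficients satisfies $|R|\le e^{-\rho'N}$ on $(-\infty,0]$. Moreover, $\inf_{w\ge X'}R(w)\to1$ and $\sum_{w_j>X'}|c_j|\to0$ as $N\to\infty$.*

*Proof.* Choose $b'\in(0,b)$ and $\rho'$ with $\rho<\rho'<(1+\alpha)J(b')$. Let $0\le\chi\le1$ be smooth and even, equal to $1$ on $[-b',b']$, and compactly supported in $(-b,b)$.

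The function $e^{-(1+\alpha)N\Phi(z)}(1+z)^{-2}$ is holomorphic on the right half-plane, bounded by $|1+z|^{-2}$, and real on the positive axis. By the Paley–Wiener theorem,
$$\hat q(Ny)=e^{-(1+\alpha)N\Phi(iy)}(1+iy)^{-2}$$
defines a real continuous function $q$ that vanishes on $(-\infty,0]$. Define a real function $c$ by
$$\hat c(\xi)=\chi(\xi/N)\,\hat q(\xi)/\hat k(\xi).$$

**The function $c$ is nearly a probability density.** Since $J'$ is Hölder continuous, the Cauchy integral (2) extends continuously to $i(-b,b)$. Near $0$, $J$ is analytic with $J(y)=y^2+O(y^4)$. Schwarz reflection applied to $\Phi(z)-J(-iz)$ extends $\Phi$ holomorphically across $0$, with
$$\Phi(z)=Xz-z^2+O(z^3).$$
In particular, $|\Phi'(iy)-X|\le C|y|$ on the support of $\chi$.

Let $\Gamma_N(\omega)=e^{i(1+\alpha)X\sqrt N\omega}\,\hat c(\sqrt N\omega)$. This is the Fourier transform of $c$ after centering at $(1+\alpha)X$ and dilating by $\sqrt N$. Pointwise,
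$$\Gamma_N(\omega)\to e^{-(1+\alpha)\omega^2}/e^{-\omega^2}=e^{-\alpha\omega^2}.$$
On the support of $\chi$ we have $\operatorname{Re}\Phi(iy)=J(y)\ge c_0y^2$ for some $c_0>0$. Lemma A.1 and the quotient rule give
$$|\Gamma_N(\omega)|+|\Gamma_N'(\omega)|\le C(1+|\omega|)^5e^{-c_0\alpha\omega^2/2}.$$
So $\Gamma_N$ converges in $L^2$, and its derivative is bounded in $L^2$. Carlson's inequality $\|f\|_1^2\le C\|\hat f\|_2\|\hat f'\|_2$ shows that the rescaled $c$ converges in $L^1$ to a Gaussian density.

Thus $\|c\|_1\to1$, $\int c\to1$, and $|c|$ concentrates at $(1+\alpha)X<X'$. Since $k$ concentrates at $0$, we get $c*F\to1$ uniformly on $[X',\infty)$.

**Cancellation.** For $w'<w\le0$, the function $q$ vanishes on $[w',w]$, so
$$\int_{w'}^wc*k=\frac1{2\pi}\int\big(\chi(\xi/N)-1\big)\hat q(\xi)\,\frac{e^{i\xi w}-e^{i\xi w'}}{i\xi}\,d\xi .$$
Letting $w'\to-\infty$,
$$|(c*F)(w)|\le\frac{e^{-(1+\alpha)NJ(b')}}\pi\int_{|y|\ge b'}\frac{dy}{|y|(1+y^2)}=o(e^{-\rho'N}).$$

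Finally, divide $c$ by $\|c\|_1$, and move its positive and negative parts separately onto a fine finite grid. Because $F$ is bounded and uniformly continuous, the second operation changes $c*F$ by an arbitrarily small uniform amount. □

The last lemma realizes every sum (4) as an error curve.

**Lemma A.3.** *Let $R$ be as in (4), with $N\ge2$. Fix $\kappa\in(0,\frac12]$, $T,\iota,\beta>0$ and $\gamma\in(0,1]$. There are smooth nonnegative losses on $\mathbb R^3$ and a time $u$ such that, with $\mu=\pi_r$ and $s=(1-\tau)T$:*

*(a) The problem has budget $N+\log(CN/\kappa)$, where $C$ is absolute.*

*(b) Retain fine-tuning for time $u$ satisfies $\big|\operatorname{err}(\tau)-(1-\kappa)|R(\log s)|\big|\le\iota$ for all $\tau$.*

*(c) For $\tau<1$, the law of $(L_r,L_f)(\theta_\tau^*)$ is within $\iota+\Delta(s)$ in TV of a law that does not depend on $\tau$, where*
$$\Delta(s)=e^{-N/2}+\sum_j|c_j|\min\Big\{1,\;N^{-3/2}\sqrt{e^{w_j}/s}\Big\}.$$

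*Proof.* Discard any zero coefficients. We make finitely many successive approximations. Each has an error that is uniform in $s\le T$ and can be made arbitrarily small once the earlier choices are fixed. We keep their total below $\iota$.

**Step 1: one channel.** Suppose $c_j>0$. Put $v=\sqrt{Ne^{-w_j}}$, $\ell=\sqrt{Ne^{w_j}}$ and
$$B_j(x)=ve^{-v|x|}\big(\kappa\mathbf 1_{x<0}+(1-\kappa)\mathbf 1_{x>0}\big).$$
Let $A_j$ be the uniform density on $I_j=[-\ell,-(1-N^{-2})\ell]$. Then $A_j\le(Ne^N/\kappa)B_j$.

Consider the process $x_s$ with Dirichlet form $\int f'^2B_j$ on $L^2(B_j)$, started from $A_j$. Both the space and the form split orthogonally into even functions and functions $(\mathbf 1_{x>0}-(1-\kappa))\,g(|x|)$. The two parts describe $\sqrt2W_s-vs$ on the half-line, respectively reflected and killed at $0$. Applying this splitting to $\mathbf 1_{x>0}$ gives
$$\Pr(x_s>0)=(1-\kappa)\Pr(0\text{ is hit by time }s)=(1-\kappa)F(\log s-w_j).\tag{5}$$
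Before hitting $0$, $|x_s|$ has density at most $(4\pi s)^{-1/2}$. After hitting $0$, it is stochastically dominated by its stationary exponential law of rate $v$. Hence
$$\Pr(x_s\in I_j)\le N^{-3/2}\sqrt{e^{w_j}/s}+e^{-N/2}.\tag{6}$$

Now smooth $B_j$ on shrinking neighborhoods of $0$ and renormalize. We obtain densities $B^{(n)}$ whose ratios to $B_j$ are uniformly bounded above and below and tend to $1$ almost everywhere. Let $f_n$ and $f$ be the corresponding resolvents at $1$, applied to some $g\in L^2(B_j)$, and let $e_n=f_n-f$. Their weak equations give
$$\int(e_n'^2+e_n^2)B^{(n)}=\int\big(f'e_n'+(f-g)e_n\big)\big(B_j-B^{(n)}\big).$$
By Cauchy–Schwarz and dominated convergence, $e_n\to0$. By the Trotter–Kato theorem, the semigroups converge strongly, uniformly for $s\le T$.

We also approximate $A_j$ in $L^1$ by a smooth density bounded by $2A_j$. Keeping the same names, we now have smooth densities with $A_j\le(4Ne^N/\kappa)B_j$, for which (5) and (6) hold up to an arbitrarily small error. If $c_j<0$, we use the mirror image under $x\mapsto-x$.

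**Step 2: all channels.** Let $\phi$ be the standard normal density, and let $\tilde\phi\le5\phi$ be a smooth density supported in $[-1,1]$. On $\mathbb R^2$ define
$$B=\sum_j|c_j|B_j(x)\phi(y-jD),\qquad A^0=\sum_j|c_j|A_j(x)\tilde\phi(y-jD).$$
As $D\to\infty$, $\nabla\log B(x,jD+y)\to\nabla\log(B_j(x)\phi(y))$ locally uniformly. Let $\nu_s$ be the law at time $s$ of the $B$-diffusion started from $A^0$. By (F3), for large $D$ and up to arbitrarily small errors,
$$\nu_s(x>0)-\nu_0(x>0)=(1-\kappa)R(\log s),\qquad\nu_s(\operatorname{supp}A^0)\le\Delta(s).\tag{7}$$

**Step 3: the barrier.** Let $\chi_\infty:\mathbb R\to[0,1]$ be smooth, equal to $x^2$ near $0$, positive elsewhere, and equal to $1$ for $|x|\ge\delta$. For $1\le n\le\infty$, let $A^n$ be the probability density proportional to
$$\Big(\chi_\infty(x)+\frac{1-\chi_\infty(x)}n\Big)(A^0+\delta B).$$
As $\delta\to0$, $A^n\to A^0$ in TV uniformly in $n$, and $A^n\le MB$ with $M=CNe^N/\kappa$.

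Fix a small $\delta$, and from now on start $\nu_s$ from $A^n$. Then (7) persists. Since $B$ is invariant, $\nu_s\le MB$ for all $s$ and $n$. In particular, $\nu_s(|x|<\delta)$ is as small as we wish.

On each open half-plane $\pm x>0$, the conditional law $A^\infty_\pm$ of $A^\infty$ satisfies (F2), because a cutoff over $1/l\le|x|\le2/l$ has energy $O(1/l)$. So the $A^\infty$-diffusion stays in its half-plane and converges there to $A^\infty_\pm$. Choose $u$ so that its TV distance from this limit at time $u$, integrated over starting points against $MB$, is small. By (F3) and dominated convergence, the same bound holds for the $A^n$-diffusion with some large finite $n$. Put $A=A^n$.

Because $\nu_s\le MB$, running the $A$-diffusion for time $u$ sends every $\nu_s$ close to
$$\nu_s(x>0)\,A^\infty_++\nu_s(x<0)\,A_-^\infty .$$
The TV distance of this mixture from $A^\infty$ is $|\nu_s(x>0)-A^\infty(x>0)|$, and $A^\infty$ is close to $A=\nu_0$. By (7), the planar problem $(\pi_r,\pi_m)=(A,B)$ satisfies (a) and (b).

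The ratio $A/B$ is bounded above and below by positive constants. It is constant outside $Z=\operatorname{supp}A^0\cup\{|x|<\delta\}$.

**Step 4: matching the losses.** Add a coordinate $z$. For $\sigma>0$ put
$$\zeta=\frac z{\sigma B(x,y)},\qquad\pi_m=\frac{\phi(\zeta)}\sigma,\qquad\pi_r=\frac AB\,\pi_m .$$
The density ratio is unchanged, so (a) still holds. In the coordinates $(x,y,\zeta)$, the two laws are $B\otimes\phi$ and $A\otimes\phi$ for every $\sigma$. Their Dirichlet forms are the integrals of
$$\big|\nabla_{x,y}f-\zeta\,\partial_\zeta f\,\nabla\log B\big|^2+(\sigma B)^{-2}(\partial_\zeta f)^2 .$$
As $\sigma\downarrow0$ these forms increase. The limits are finite only on functions of $(x,y)$, where they equal the planar forms.

Apply (F4) first to the density $A/B$, and then to the family $\{d\nu_s/dA:s\le T\}$, which is compact in $L^2(A)$. We find that the laws of $\theta^*_\tau$ and $\mathcal U(\theta_\tau^*)$ converge in TV to their planar versions times $\phi$, uniformly in $\tau$. This gives (b) for small $\sigma$.

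Finally, set
$$L_r=-\beta^{-1}\log\pi_r,\qquad L_f=L_r+(\beta\gamma)^{-1}\log(A/B).$$
These losses induce $\pi_r$ and $\pi_m$. They are smooth and bounded below, so adding constants makes them nonnegative. When $(x,y)\notin Z$, both are fixed functions of $\zeta$. The law of $\zeta$ is arbitrarily close to $\phi$, and $\nu_s(Z)\le\Delta(s)$ up to a small error. This proves (c). □

#### PROOF OF THEOREM 3.5

Choose $\alpha\in(0,1)$ with $e^{X'}\le(1+\eta)H(\rho)$. Put $N=\Lambda-2\log\Lambda$ and take $R$ from Lemma A.2. Apply Lemma A.3 with
$$\kappa=\eta/2,\qquad T=1/(1-\tau_0),\qquad\iota=e^{-\rho'N}.$$
Then $s=(1-\tau)/(1-\tau_0)$, and $N+\log(CN/\kappa)\le\Lambda$ for large $\Lambda$.

If $\tau\ge\tau_0$, then $s\le1$, so $\operatorname{err}(\tau)\le2e^{-\rho'N}\le e^{-\rho\Lambda}$. If $s\ge(1+\eta)H(\rho)$, then $\log s\ge X'$, so $\operatorname{err}(\tau)\ge1-\eta/2-o(1)$. If $s\ge\eta$, then
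$$\Delta(s)\le e^{-N/2}+N^{-3/2}\sqrt{e^{X'}/\eta}+\sum_{w_j>X'}|c_j|\longrightarrow0,$$
which gives item 3. □

### A.4 PROOFS FOR SECTION 4

#### PROOF OF COROLLARY 4.1

(a) On a disc of radius $\sqrt{2/\Lambda}<\pi/2$ about a real point, Proposition 3.3 gives $|\psi|\le e^{1/2}$. Cauchy's estimate yields $|\psi'|\le\sqrt{e\Lambda/2}$ on $\mathbb R$. The error is a supremum of such functions $|\psi|$.

(b) Use Lemma A.3 with $N=\Lambda-2\log\Lambda$, $\kappa=1/10$, $\iota=10^{-3}$, $T=1/(1-\tau_*)$ and
$$R(w)=\tfrac12F(w+10/\sqrt N)-\tfrac12F(w-10/\sqrt N).$$
For large $N$, the Gaussian limit gives $R(0)\ge0.49$, and $0\le R(w)\le10^{-3}$ for $|w|\ge20/\sqrt N$. The quantity $\log s$ increases with $w(\tau)$ and vanishes at $\tau_*$. Its derivative with respect to $w(\tau)$ is $\tau$, which is at least $1/3$ whenever $|w(\tau)-w(\tau_*)|\le\log2$. So $C=61$ works. □

#### PROOF OF COROLLARY 4.2

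Take $T=1$, and list the exposures as $s_1<\dots<s_n$. Choose distinct positive numbers $e_1,\dots,e_n$ in the required ranking, and put $e_0=s_0=0$. Pick $w_j$ with $s_{j-1}<e^{w_j}<s_j$, and set
$$c_j=\frac{e_j-e_{j-1}}{V},\qquad V=\sum_j|e_j-e_{j-1}|.$$
As $N\to\infty$, $R(\log s_i)\to e_i/V$ and $\Delta(s_i)\to0$ for each $i$. Lemma A.3 with $\kappa=1/2$, large $N$ and small $\iota$ gives the claim. □
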